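\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{appendix}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{\sc Theorem}
\newtheorem{cor}{\sc Corollary}
\newtheorem{lem}{\sc Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\tr}{^\mathsf{T}}
\def\R{\mathbb{R}}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\hw{\widehat{w}}
\def\htheta{\widehat{\theta}}

\begin{document}

\centerline{\large\bf AVERAGE FUNCTIONAL DERIVATIVES AT THE ROOT-$n$ RATE:}
\medskip
\centerline{\large\bf BROWNIAN MOTION IS THE BOUNDARY}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ferraty and Nagy proposed to average estimated functional derivatives of a regression operator, by analogy with a multivariate method known for its root-$n$ rate. We determine when this rate survives in infinite dimension, for a nonparametric regression operator and a predictor with unknown law. Let $s$ be the smoothness of the curves, with $s=1/2$ for Brownian motion, and let $\gamma$ be the Gevrey order of the operator. The average derivative in a given direction is estimable at rate $n^{-1/2}$ on every Gevrey ball if and only if $s>1/2$ and $\gamma<s+1$, or $s=1/2$ and $\gamma<1/2$. In that region a linear estimator is asymptotically normal and efficient. For $s\geq 1/2$ and $\gamma<1/2$ it is enough to average the derivatives of an explicit ridge fit. For $s<1/2$ and $\gamma<s+1$ the minimax rate is $n^{-s+o(1)}$. For such rough curves the root-$n$ rate is lost even if the predictor differs from a known Gaussian process in one score only.
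\end{abstract}

\noindent {\bf keywords}: Average derivative, functional data, functional derivative, Gevrey class, minimax rate, semiparametric efficiency

\section{Introduction}
In the scalar-on-function regression model $Y=m(X)+error$, the functional derivative $m'_x$ shows which perturbations of a curve $x$ change the expected response. Its estimation was initiated in \cite{HallMY09,MullY10}, and Ferraty and Nagy \cite{FerrN22} obtained it from a local linear fit. Without a structural model, such local quantities are hard to estimate. Under finite smoothness, the optimal rates for $m$ itself are slower than any power of the sample size \cite{Mas12,Meis16}. Polynomial rates for $m(x)$ were obtained in \cite{JiraKMP25}, assuming a common bound on all derivatives of $m$ and exponentially decreasing eigenvalues.

With multivariate predictors there is a classical way around slow rates. H\"ardle and Stoker \cite{HardS89} showed that the \emph{average} derivative can be estimated at rate $n^{-1/2}$, although neither the regression function nor the design density is known; see also \cite{PoweSS89,NeweS93}. Ferraty and Nagy \cite{FerrN22} carry this idea over to curves (see also \cite{FerrPV11}). They estimate $\E(m'_X)$ by averaging their derivative estimates, and use the result to interpret growth data and to fit a single-functional index model. They give no rate for the average. The multivariate theory does not supply one, since its smoothness requirements grow with the dimension. For Gaussian predictors, Stein's identity turns the problem into functional linear regression \cite{BalaMS22}. But much of the appeal of average derivatives is that they need no model for the design.

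This paper determines when the root-$n$ rate is available without such a model. We measure the regularity of the curves by an exponent $s$, which corresponds to eigenvalues of order $j^{-2s-1}$, and that of $m$ by the growth $(k!)^\gamma$ of its $k$th derivative. The design is otherwise arbitrary, apart from a moment condition on its score. There are three situations. If the curves are smoother than Brownian motion, efficient root-$n$ estimation is possible for all $\gamma<s+1$. This range contains non-analytic operators, including ones that vanish outside small balls. If the curves are rougher, the root-$n$ rate is impossible even for $\gamma=0$, and we find the minimax exponent. At the Brownian regularity $s=1/2$ the root-$n$ rate is still available, but the critical order drops from $3/2$ to $1/2$.

Several of our tools have known origins. The estimator is of the minimax linear type \cite{Dono94}. Hirshberg and Wager \cite{HirsW21} proved efficiency of an augmented version under Donsker assumptions, and our {\sc Lemma}~\ref{lem:balance} is a variant of their argument; for the link with ridge regression see \cite{HirsMZ19}. That theory does not say which classes of smooth operators on a function space meet its assumptions, or whether another method could succeed when they fail. These are the questions answered here. Our approximation by truncated local Taylor expansions follows an idea used for holomorphic maps by Cohen and DeVore \cite{CoheD16}; recent results on widths and minimax rates for such maps are in \cite{LiZ26,HoanWZ26}. Gevrey classes on Banach spaces appear in \cite{ChanK26}, where the functional is known. Our lower bounds use mixtures over many cells, as in \cite{RobiTLV09}, together with moment matching in a rough design, a device used for variance estimation in finite dimension in \cite{AronL26}.

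Section~\ref{sec:est} defines the estimator and Section~\ref{sec:asy} contains the main results. Section~\ref{sec:ex} treats examples, among them nearly Gaussian predictors and the index model. Section~\ref{sec:imp} gives the estimator in closed form for $\gamma<1/2$. The lemmas are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Average functional derivative estimation}\label{sec:est}
Let $H$ be a real separable Hilbert space with orthonormal basis $\phi_1,\phi_2,\ldots$ We observe $n$ iid copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ takes values in $H$ and $Y=m(X)+\varepsilon$ with $\E(\varepsilon|X)=0$. Write $\|D^kf(x)\|$ for the norm of the $k$th Fr\'echet derivative of $f$ as a multilinear form. For $\gamma\geq0$ and $L>0$ we assume the following.
\begin{itemize}
\item[(H1)] $m$ belongs to the class $\cG=\cG(\gamma,L)$ of infinitely differentiable $f\colon H\to\R$ with $|f(0)|\leq1$ and $\sup_x\|D^kf(x)\|\leq L^k(k!)^\gamma$ for all $k\geq1$.
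\end{itemize}
The class increases with $\gamma$ and contains the linear functionals of norm at most $L$. It is invariant under rotations of $H$, so no direction is assumed to matter less than another. For $\gamma=0$ and $L=1$ the derivative bound is a global version of the one in \cite{JiraKMP25}.

For a unit vector $v\in H$ put $\partial_vf(x)\coloneqq\langle f'_x,v\rangle$. Our targets are
\[
\theta\coloneqq\E(m'_X)\in H\qquad\mbox{and}\qquad\theta_v\coloneqq\langle\theta,v\rangle=\E\,\partial_vm(X).
\]
Let $P_nf\coloneqq n^{-1}\sum_if(X_i)$. On $\R^n$ we use the inner product $\langle w,w'\rangle_n\coloneqq n^{-1}\sum_iw_iw_i'$ and its norm $\|\cdot\|_n$, and we identify a function with its values at $X_1,\ldots,X_n$. Given a convex symmetric class $\cF$ of functions, define the imbalance of a vector of weights $w$ by
\[
I(w)\coloneqq\sup_{f\in\cF}\left\{P_n\partial_vf-\langle w,f\rangle_n\right\},
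\]
and set
\begin{equation}\label{eq:est}
\hw\coloneqq\arg\min_{w\in\R^n}\left\{n\,I(w)^2+\|w\|_n^2\right\},\qquad\htheta_v\coloneqq\frac1n\sum_{i=1}^n\hw_iY_i .
\end{equation}
The criterion is strictly convex and coercive, so $\hw$ is unique. Until Section~\ref{sec:imp} we take $\cF=\cG$. The estimator then involves no basis, no bandwidth and no information on the law of $X$.

\section{Asymptotic study}\label{sec:asy}
Write $x_j\coloneqq\langle x,\phi_j\rangle$ and $x^{\geq J}\coloneqq\sum_{j\geq J}x_j\phi_j$, and let $\|\cdot\|_p$ be the $L^p$ norm under the law of the data. The remaining assumptions involve positive constants $s,R,A,\sigma$.
\begin{itemize}
\item[(H2)] $\E\exp\left(J^{2s+1}\|X^{\geq J}\|^2/R^2\right)\leq e^J$ for every $J\geq1$.
\item[(H3)] Given $Z\coloneqq X-\langle X,v\rangle v$, the variable $T\coloneqq\langle X,v\rangle$ has a locally absolutely continuous density $p(\cdot|Z)$ on $\R$. The score $\alpha(X)\coloneqq-p'(T|Z)/p(T|Z)$ satisfies $\|\alpha\|_4\leq A$.
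\item[(H4)] $\E(\varepsilon^2|X)\leq\sigma^2$.
\end{itemize}
Condition (H2) holds for every law carried by the set of curves with $\|x^{\geq J}\|\leq RJ^{-s}$ for all $J$. It also holds for Gaussian processes with eigenvalues $O(j^{-2s-1})$; see Section~\ref{sec:ex}. Condition (H3) asks for no regularity of $p(t|z)$ in $z$. It yields the integration by parts formula
\begin{equation}\label{eq:ibp}
\E\,\psi_f(X)=0,\qquad\mbox{where }\psi_f\coloneqq\partial_vf-\alpha f,
\end{equation}
for any $f$ that is continuously differentiable along the lines parallel to $v$ and has $f,\partial_vf\in L^2$. Indeed, on almost every such line $fp$ and its derivative are integrable, so the derivative integrates to zero.

Define the minimax risk
\[
r_n\coloneqq\inf_{\widetilde\theta}\,\sup\,\left\{\E\big(\widetilde\theta-\theta_{\phi_1}\big)^2\right\}^{1/2},
\]
where the infimum is over all estimators and the supremum over all laws satisfying (H1)--(H4) with $v=\phi_1$. Conditions (H2) and (H3) are incompatible when $AR$ is small. For the lower bounds we therefore assume that $AR$ exceeds a numerical constant, fixed in the proof of {\sc Lemma}~\ref{lem:cells}. The relevant region of parameters is
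\begin{equation}\label{eq:region}
\left\{s>\tfrac12,\ \gamma<s+1\right\}\ \cup\ \left\{s=\tfrac12,\ \gamma<\tfrac12\right\}.
\end{equation}

\begin{thm}\label{thm:rate}
The minimax risk behaves as follows.
\begin{enumerate}[label=(\roman*)]
\item In the region \eqref{eq:region}, $r_n\asymp n^{-1/2}$.
\item If $s\leq1/2$ and $\gamma<s+1$, then $r_n=n^{-s+o(1)}$.
\item If $\gamma\geq s+1$, then $\log(1/r_n)\asymp(\log n)^{s/(\gamma-1)}$.
\item Outside the region \eqref{eq:region}, $\sqrt n\,r_n\to\infty$. In the critical cases $s=\gamma=1/2$ and $\gamma=s+1>3/2$ this holds for all large enough $L$, and otherwise for all $L$.
\end{enumerate}
The estimator \eqref{eq:est} attains the upper bounds in (i)--(iii), in any direction $v$ satisfying (H3).
\end{thm}

Thus $r_n=O(n^{-1/2})$ for every $L$ if and only if $(s,\gamma)$ lies in \eqref{eq:region}. The whole difficulty comes from the unknown design: if $\alpha$ were known, $n^{-1}\sum_i\alpha(X_i)Y_i$ would be root-$n$ consistent for all $s$ and $\gamma$. Part $(iii)$ also explains why (H1) involves infinitely many derivatives. A class defined by bounds on finitely many derivatives contains a multiple of $\cG(\gamma,L)$ for every $\gamma$, so it admits no polynomial rate.

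\begin{thm}\label{thm:clt}
Assume (H1)--(H4) with $(s,\gamma)$ in the region \eqref{eq:region}. Then
\begin{equation}\label{eq:risk}
\|\htheta_v-\theta_v\|_2\leq C(1+A)\,n^{-1/2},
\end{equation}
where $C$ depends only on $s,\gamma,L,R,\sigma$. Moreover,
\begin{equation}\label{eq:lin}
\htheta_v-\theta_v=\frac1n\sum_{i=1}^n\left\{\partial_vm(X_i)-\theta_v+\alpha(X_i)\varepsilon_i\right\}+o_P(n^{-1/2}).
\end{equation}
Hence $\sqrt n(\htheta_v-\theta_v)$ converges to a centered normal law with variance $\var\{\partial_vm(X)\}+\E\{\alpha(X)^2\varepsilon^2\}$.
\end{thm}

The summand in \eqref{eq:lin} is the efficient influence function of the average derivative; see \cite{NeweS93}, and \cite{HirsW21} for general covariate spaces. In the region \eqref{eq:region}, the infinite dimension of the predictor therefore has no first-order cost.

Call a class of functions on $H$ \emph{Hilbert--Schmidt} if there is a measurable map $\Phi$ into a separable Hilbert space, with $\E\|\Phi(X)\|^2<\infty$, such that outside one null set each member has the form $\langle c,\Phi(\cdot)\rangle$ with $\|c\|\leq1$.

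\begin{proof}[Proof of the upper bounds and of {\sc Theorem}~\ref{thm:clt}]
The first lemma reduces the analysis to the imbalance of the true score, $I(\alpha)=\sup_{f\in\cF}|P_n\psi_f|$. In it, $\cF$ is a convex symmetric subset of $L^4$ whose members satisfy the conditions for \eqref{eq:ibp}, and $\sup_{f\in\cF}(|f|+|\partial_vf|)$ is finite at every point.

\begin{lem}\label{lem:balance}
Assume (H1), (H3), (H4), and $m\in M\cF$ for some $M>0$.
\begin{enumerate}[label=(\roman*)]
\item $\|\htheta_v-\theta_v\|_2\leq Ln^{-1/2}+(M+\sigma)\left\{\|I(\alpha)\|_2+An^{-1/2}\right\}$.
\item If $\cF$ and $\{\psi_f:f\in\cF\}$ are Hilbert--Schmidt, and the span of $\cF$ is dense in $L^2$, then \eqref{eq:lin} holds.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:imbalance}
Assume (H2) and (H3), and let $\cF=\cG$. With constants independent of $v$ and $A$:
\begin{enumerate}[label=(\roman*)]
\item in the region \eqref{eq:region}, $\|I(\alpha)\|_2\leq C(1+A)n^{-1/2}$ and the conditions of {\sc Lemma}~\ref{lem:balance}-(ii) hold;
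\item if $s\leq1/2$ and $\gamma<s+1$, then $\|I(\alpha)\|_2\leq C_t(1+A)n^{-t}$ for every $t<s$;
\item if $\gamma\geq s+1$, then $\|I(\alpha)\|_2\leq C(1+A)\exp\{-c(\log n)^{s/(\gamma-1)}\}$.
\end{enumerate}
\end{lem}
All the claims follow by combining the two lemmas with $M=1$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Take a fixed admissible design and normal errors. The two operators $m(x)=\pm n^{-1/2}x_1$ give sample laws at bounded Kullback--Leibler distance, so $r_n\geq cn^{-1/2}$.

The other bounds come from interpolation. Let $\cG_0$ consist of the smooth $b\colon H\to\R$ with $b(0)=0$ and $\sup_x\|D^rb(x)\|\leq\frac12(L/2)^r(r!)^\gamma$ for all $r\geq0$. Consider distinct non-zero points $z_1,\ldots,z_N$ orthogonal to $\phi_1$, with $\|z_\nu^{\geq J}\|\leq\frac12RJ^{-s}$ for all $\nu$ and $J$. We call them \emph{$\delta$-interpolating} if, for any independent symmetric variables $\xi_\nu$ with values in $[-1,1]$, there is with probability at least $0.99$ some $b\in\cG_0$ with $b(z_\nu)=\delta\xi_\nu$ for all $\nu$.

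\begin{lem}\label{lem:cells}
Suppose that there are $N$ points that are $\delta$-interpolating. If an integer $q\geq1$ satisfies $N(n/N)^{q+1}\leq0.01$ and $N\geq10^4q^24^q$, then $r_n\geq c\,\delta/(q2^q)$, where $c>0$ depends only on $L$ and $R$.
\end{lem}

\begin{lem}\label{lem:interp}
There exist $N$ points that are $\delta$-interpolating in each of the following cases, with constants $c,C$ that do not depend on $L$:
\begin{enumerate}[label=(\roman*)]
\item $\gamma<1$, $N=2^{k(k+1)/2}$ with $k$ large, and $\delta=(cL)^kk^{(\gamma-1/2)k}N^{-s}$;
\item $\gamma>1$, $N$ is large, and $\delta=\frac12\exp\{-CL^{-1/(\gamma-1)}(\log N)^{s/(\gamma-1)}\}$.
\end{enumerate}
\end{lem}

For $\gamma<1$, let $k$ be the least integer with $2^{k(k-1)/2}\geq n$. Then $k\asymp\sqrt{\log n}$ and $2^kn\leq N\leq4^kn$. With $q=k$ we have $N(n/N)^{q+1}\leq n2^{-k^2}\to0$. So, for large $n$,
\begin{equation}\label{eq:lower}
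r_n\geq(cL)^k\,k^{(\gamma-1/2)k}\,n^{-s},
\end{equation}
with a new $c$ independent of $L$. Since $r_n$ increases with $\gamma$, we get $r_n\geq n^{-s-o(1)}$ for all $\gamma\geq0$, which completes $(ii)$. For $s=1/2$ the factor in front of $n^{-s}$ tends to infinity if $1/2<\gamma<1$, or if $\gamma=1/2$ and $cL>1$. By monotonicity in $\gamma$, this proves $(iv)$ for $s\leq1/2$.

For $\gamma\geq s+1$, take $q=1$ and $N=100n^2$ in {\sc Lemmas}~\ref{lem:cells} and~\ref{lem:interp}-$(ii)$. This completes $(iii)$. When $\gamma=s+1$ the bound reads $r_n\geq c\,n^{-CL^{-1/s}}$ with $C$ independent of $L$. The remaining cases of $(iv)$ follow.
\end{proof}

\section{Examples}\label{sec:ex}

{\sc Case 1: Gaussian processes and their perturbations}. Let $X$ be centered Gaussian with eigenfunctions $\phi_j$ and eigenvalues $\lambda_j\asymp j^{-2s-1}$. For large $R$ the expectation in (H2) equals
\[
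\prod_{j\geq J}\left(1-2J^{2s+1}\lambda_j/R^2\right)^{-1/2}\leq e^{CJ/R^2}\leq e^J .
\]
In the direction $\phi_j$, (H3) holds with $\alpha(x)=x_j/\lambda_j$ and $A\asymp j^{s+1/2}$. Brownian motion has $s=1/2$. Up to the value of $R$, (H2) is preserved by bounded changes of density (Jensen's inequality) and by sums of two possibly dependent processes (Cauchy--Schwarz). For instance, it holds with $s=1/2$ for a Brownian motion with any unknown bounded drift.

\bigskip

{\sc Case 2: Rough, nearly Gaussian predictors}. The designs used in {\sc Lemma}~\ref{lem:cells} are discrete in the directions orthogonal to $\phi_1$. The threshold $s=1/2$ does not depend on this feature. Let $W,W_2,W_3,\ldots$ be independent standard normal variables, and
\begin{equation}\label{eq:gauss}
X=\{a(Z)+W\}\,\phi_1+Z,\qquad Z=\sum_{j\geq2}j^{-s-1/2}W_j\phi_j,
\end{equation}
where $a\colon H\to[-1,1]$ is an unknown measurable function. These designs satisfy (H2) with a common $R$, and (H3) with $v=\phi_1$ and $\alpha(X)=W$.

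\begin{thm}\label{thm:gauss}
Let $s<1/2$, $\gamma\geq0$ and $L>0$. Over the designs \eqref{eq:gauss}, with $m\in\cG$ and independent $N(0,\sigma^2)$ errors, the minimax root mean squared error for $\theta_{\phi_1}$ is at least $n^{-2s/(2s+1)-o(1)}$.
\end{thm}
The exponent is smaller than $1/2$. Together with {\sc Theorem}~\ref{thm:clt}, this shows that for $\gamma<1/2$ the root-$n$ rate is available in the model \eqref{eq:gauss} exactly when $s\geq1/2$. We do not determine the exact exponent in this submodel for $s<1/2$. The proof is in Appendix~\ref{app:A}.

\bigskip

{\sc Case 3: The whole function $\theta$ and the index model}. The coordinates of $\theta$ can be estimated one at a time.

\begin{cor}\label{cor:whole}
Assume (H1), (H2) and (H4) with $(s,\gamma)$ in \eqref{eq:region}, and (H3) in each direction $\phi_j$ with $A=O(j^{s+1/2})$. Suppose that $\|\theta^{\geq J}\|=O(J^{-r})$ for some $r>0$. If $J\asymp n^{1/(2r+2s+2)}$ and $\htheta\coloneqq\sum_{j\leq J}\htheta_{\phi_j}\phi_j$, then $\E\|\htheta-\theta\|^2=O(n^{-r/(r+s+1)})$.
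\end{cor}
\begin{proof}
By \eqref{eq:risk}, the risk is $O(J^{2s+2}/n+J^{-2r})$.
\end{proof}
This is the rate found in \cite{HallH07} to be minimax for the slope of the functional \emph{linear} model, with eigenvalues $j^{-2s-1}$ and slope coefficients $O(j^{-r-1/2})$. Here no linearity is assumed. If $m(x)=g(\langle\beta,x\rangle)$ with $\|\beta\|=1$ and $\E g'(\langle\beta,X\rangle)>0$, then $\beta=\theta/\|\theta\|$. Under the assumptions of the corollary, the normalized estimator $\htheta/\|\htheta\|$ converges to $\beta$ at the same rate, since its error is at most $2\|\htheta-\theta\|/\|\theta\|$.

\section{Implementation}\label{sec:imp}
With $\cF=\cG$, the criterion \eqref{eq:est} contains a supremum over an infinite-dimensional class. For $\gamma<1/2$ it can be replaced by one linear system. The resulting procedure has the form suggested in \cite{FerrN22}: fit the operator, differentiate the fit at the observed curves, and average.

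For $l\geq0$ let $B_l\coloneqq\{j:2^l\leq j<2^{l+1}\}$, $x^{(l)}\coloneqq\sum_{j\in B_l}x_j\phi_j$ and $S_l(x,y)\coloneqq\sum_{j<2^{l+1}}j\,x_jy_j$. Fix $0<\tau\leq1/(16R^2)$ and define the kernel
\begin{equation}\label{eq:kernel}
K(x,y)\coloneqq1+\sum_{l\geq0}2^{l/2}\,\langle x^{(l)},y^{(l)}\rangle\,\exp\{\tau S_l(x,y)\}
\end{equation}
on $\cD\coloneqq\{x:K(x,x)<\infty\}$. With $\boldsymbol K\coloneqq[K(X_i,X_{i'})]_{i,i'\leq n}$ and $\boldsymbol Y\coloneqq[Y_1,\ldots,Y_n]\tr$, set
\[
\widetilde m(x)\coloneqq[K(x,X_1),\ldots,K(x,X_n)]\,(\boldsymbol K+\boldsymbol I)^{-1}\boldsymbol Y,\qquad\widetilde\theta_j\coloneqq\frac1n\sum_{i=1}^n\partial_{\phi_j}\widetilde m(X_i).
\]
Neither the kernel nor the ridge term changes with $n$.

\begin{thm}\label{thm:ridge}
Assume (H1)--(H4) with $s\geq1/2$, $\gamma<1/2$ and $v=\phi_j$. Then $X\in\cD$ almost surely, $\widetilde\theta_j$ satisfies \eqref{eq:lin}, and $\|\widetilde\theta_j-\theta_{\phi_j}\|_2\leq C(\sqrt j+A)n^{-1/2}$ with $C$ independent of $j$ and $A$. In particular, for these $s$ and $\gamma$, {\sc Corollary}~\ref{cor:whole} holds for $\sum_{j\leq J}\widetilde\theta_j\phi_j$.
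\end{thm}

\begin{proof}
Let $\Phi$ be the feature map of $K$ from {\sc Lemma}~\ref{lem:kernel}, and take $\cF=\{\langle c,\Phi\rangle:\|c\|\leq1\}$. Then $I(w)=\|n^{-1}\sum_i\{\partial_v\Phi(X_i)-w_i\Phi(X_i)\}\|$. Up to a constant, the criterion in \eqref{eq:est} equals $-2\boldsymbol b\tr w+w\tr(\boldsymbol K+\boldsymbol I)w/n$, where $b_i=P_n\partial_vK(\cdot,X_i)$. Thus $\hw=n(\boldsymbol K+\boldsymbol I)^{-1}\boldsymbol b$, and $\htheta_v=\widetilde\theta_j$.

The class $\{\psi_f:f\in\cF\}$ has the centered feature map $\partial_v\Phi-\alpha\Phi$, whose $L^2$ norm is at most $C(\sqrt j+A)$ by {\sc Lemma}~\ref{lem:kernel}. So both classes are Hilbert--Schmidt and $\|I(\alpha)\|_2\leq C(\sqrt j+A)n^{-1/2}$. The same lemma gives $\cG\subset M\cF$ on $\cD$, which has probability one and is a union of lines parallel to $v$. The span of $\cG$ is dense by {\sc Lemma}~\ref{lem:imbalance}-$(i)$, and hence so is that of $\cF$. Now apply {\sc Lemma}~\ref{lem:balance}.
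\end{proof}

\appendixpage
\appendix

Constants $c,C$ may change from line to line. In the lower bounds we use Banach's theorem \cite{Bana38}: the norm of a symmetric multilinear form on a Hilbert space is its supremum in absolute value over equal unit arguments. To bound $\|D^rf\|$ it is therefore enough to bound derivatives along lines.

\section{Details of proofs}\label{app:A}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:balance}-$(i)$]
We have
\begin{equation}\label{eq:dec}
\htheta_v-\theta_v=(P_n\partial_vm-\theta_v)+\langle\hw,\varepsilon\rangle_n+\left\{\langle\hw,m\rangle_n-P_n\partial_vm\right\}.
\end{equation}
The first term has variance at most $L^2/n$. Given the design, the second is centered with variance at most $\sigma^2\|\hw\|_n^2/n$. The third is bounded in absolute value by $MI(\hw)$. It remains to use $I(\hw)^2+\|\hw\|_n^2/n\leq I(\alpha)^2+\|\alpha\|_n^2/n$.
\end{proof}

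\begin{proof}[Proof of {\sc Lemma}~\ref{lem:balance}-$(ii)$]
{\em Continuity of $f\mapsto\psi_f$}. A Hilbert--Schmidt class is relatively compact in $L^2$. Suppose that $f_k\in\cF$, $f_k\to0$ and $\psi_{f_k}\to\psi$ in $L^2$. For $h=\cos\langle u,\cdot\rangle$ or $\sin\langle u,\cdot\rangle$, formula \eqref{eq:ibp} applied to $hf_k$ gives $\E(h\psi_{f_k})=-\E(f_k\partial_vh)\to0$. By uniqueness of Fourier transforms, $\psi=0$. Hence $\sup\{\|\psi_f\|_2:f\in\cF,\|f\|_2\leq\delta\}\to0$ as $\delta\to0$.

{\em Equicontinuity}. Write $\psi_f=\langle c,\Phi\rangle$ in an eigenbasis of $\E(\Phi\otimes\Phi)$, whose eigenvalues $\tau_i$ are summable. If $\|\psi_f\|_2\leq\eta$, then $\sum_ic_i^2(1+\tau_i/\eta^2)\leq2$. Since $\psi_f$ is centered, $P_n\psi_f=\langle c,P_n\Phi-\E\Phi\rangle$, and Cauchy--Schwarz gives
\[
\E\sup_{\|\psi_f\|_2\leq\eta}n(P_n\psi_f)^2\leq2\sum_i\min(\tau_i,\eta^2).
\]
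Therefore $I(\alpha)=O_P(n^{-1/2})$ and
\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\,\sup_n\,\E\sup_{f\in\cF,\ \|f\|_2\leq\delta}n(P_n\psi_f)^2=0 .
\end{equation}

{\em Upper bound on the criterion}. Fix $\zeta>0$. The finite-dimensional minimax theorem yields
\[
\min_{\|e\|_n\leq\zeta}I(\alpha+e)=\sup_{f\in\cF}\left\{P_n\psi_f-\zeta\|f\|_n\right\}.
\]
The law of large numbers for the tensor square of the feature map of $\cF$ shows that $\|f\|_n^2\to\|f\|_2^2$ uniformly on $\cF$. So, for each $\delta>0$ and with probability tending to one, all $f$ with $\|f\|_2>\delta$ give negative values on the right. By \eqref{eq:equi}, the minimum is $o_P(n^{-1/2})$. Comparing $\hw$ with $\alpha+e$ and letting $\zeta\to0$, we obtain
\begin{equation}\label{eq:crit}
nI(\hw)^2+\|\hw\|_n^2\leq\|\alpha\|_n^2+o_P(1).
\end{equation}

{\em Conclusion}. For $f\in\cF$ we have $|\langle\hw-\alpha,f\rangle_n|\leq I(\hw)+I(\alpha)=o_P(1)$. The convergence extends to each $f$ in the span of $\cF$. It then extends to $f=\alpha$, because the span is dense and $\|\hw-\alpha\|_n=O_P(1)$. Hence $\|\hw\|_n^2=\|\alpha\|_n^2+\|\hw-\alpha\|_n^2+o_P(1)$, and \eqref{eq:crit} gives $nI(\hw)^2+\|\hw-\alpha\|_n^2=o_P(1)$. In \eqref{eq:dec}, the third term is thus $o_P(n^{-1/2})$, and the second is $\langle\alpha,\varepsilon\rangle_n+o_P(n^{-1/2})$.
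\end{proof}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:imbalance}]
If $f\in\cG(\gamma,L)$, then $\partial_vf/L\in\cG(\gamma,2^\gamma L)$. Apply {\sc Lemma}~\ref{lem:approx} to both classes. Subtracting $\alpha$ times the approximant of $f$ from that of $\partial_vf$, we get functions $\psi_{f,j}$ in a space $U_j\subset L^2$ of dimension at most $2^{j+1}$, with
\[
\psi_{f,0}=0,\qquad|\psi_f-\psi_{f,j}|\leq E_j,\qquad\|E_j\|_2\leq C(1+A)d_j .
\]
Neither $U_j$ nor $E_j$ depends on $f$. Let $\Phi_j$ be the vector formed by an orthonormal basis of $U_j+U_{j-1}$. Then $\E\|\Phi_j\|^2\leq2^{j+2}$, and $\psi_{f,j}-\psi_{f,j-1}=\langle c_j,\Phi_j\rangle$ with $\|c_j\|\leq C(1+A)d_{j-1}$. Since $\psi_f$ is centered, for every $i\geq0$
\[
\|I(\alpha)\|_2\leq C(1+A)\Big(n^{-1/2}\sum_{j=1}^i2^{j/2}d_{j-1}+d_i\Big).
\]
The choice $i=\lfloor\log_2n\rfloor$ proves $(ii)$, and $i=\lfloor\frac12\log_2n\rfloor$ proves $(iii)$.

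Now let $s>1/2$ and $\gamma<s+1$. Take $d_j=2^{-tj}$ with $1/2<t<s$ and let $i\to\infty$ to get the bound in $(i)$. Also $E_j\to0$ almost surely, so $\psi_f=\sum_j\langle c_j,\Phi_j\rangle$ outside one null set. For $1/2<t'<t$, a multiple of $(2^{-t'j}\Phi_j)_{j\geq1}$ is a square integrable feature map for $\{\psi_f\}$. The same argument applies to $\cG$.

If $s=1/2$ and $\gamma<1/2$, {\sc Lemma}~\ref{lem:kernel} represents both $f$ and $\partial_vf$ as $\langle c,\Phi\rangle$ with $\|c\|\leq C$ and $\E\|\Phi\|^4\leq C$. A multiple of $(\Phi,\alpha\Phi)$ is then a feature map for $\{\psi_f\}$. Its $L^2$ norm is at most $C(1+A)$, which gives the bound on $I(\alpha)$.

Finally, $\cG$ contains $\cos\langle u,\cdot\rangle$ and $\sin\langle u,\cdot\rangle$ for $\|u\|\leq L$. Let $h\in L^2$ be orthogonal to $\cG$. For each $u\in H$, the function $t\mapsto\E\{h(X)\exp(\mathrm it\langle u,X\rangle)\}$ is entire by (H2) with $J=1$, and it vanishes for small real $t$. So it vanishes identically, and $h=0$. The span of $\cG$ is therefore dense.
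\end{proof}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:cells}]
Let $p_0$ be the density proportional to $(1-16t^2/R^2)_+^4$. Its score has $L^4$ norm $A_0/R$ for a numerical constant $A_0$; our standing assumption is $AR\geq A_0$. Put $\omega\coloneqq\min(L/2,1/R)$.

{\em The priors}. For a polynomial $P$ of degree at most $q$, Newton's formula gives $P'(0)=q\sum_{j=1}^q(-1)^{j-1}\Delta^jP(0)/j$, where $\Delta$ is the forward difference of step $1/q$. Hence $P'(0)=\sum_{i=0}^q\pi_iP(i/q)$ for some weights with $\sum_i\pi_i=0$ and $\Pi\coloneqq\sum_i|\pi_i|\leq q2^{q+1}$. Under the prior with sign $\pm$, let $(\lambda,\iota)$ equal $(i/q,\pm\operatorname{sign}\pi_i)$ with probability $|\pi_i|/\Pi$. Then $\iota$ is a symmetric sign, and
\begin{equation}\label{eq:mom}
\E_\pm\{\iota P(\lambda)\}=\pm P'(0)/\Pi\qquad\mbox{whenever }\deg P\leq q .
\end{equation}
Let $a\sim p_0$ be independent of $(\lambda,\iota)$, and draw independent copies $(\lambda_\nu,\iota_\nu,a_\nu)$ for $\nu\leq N$.

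Given these parameters, one observation is generated from a uniform label $\nu$, a variable $W\sim p_0$ and an error $\varepsilon\sim N(0,\sigma^2)$, all independent:
\[
(X,Y)=\begin{cases}\big((a_\nu+W)\phi_1+z_\nu,\ \ \delta\iota_\nu\sin\{\omega(W-a_\nu)\}+\varepsilon\big)&\mbox{with probability }\lambda_\nu,\\(W\phi_1,\ \varepsilon)&\mbox{otherwise.}\end{cases}
\]
Since $\|X^{\geq J}\|\leq RJ^{-s}$ for all $J$, (H2) holds. The conditional densities in (H3) are translates of $p_0$, so (H3) holds too. With prior probability at least $0.98$ there are $b_1,b_2\in\cG_0$ with $b_1(z_\nu)=\delta\iota_\nu\cos(2\omega a_\nu)$ and $b_2(z_\nu)=\delta\iota_\nu\sin(2\omega a_\nu)$ for all $\nu$. In that case
\[
m(t\phi_1+z)\coloneqq b_1(z)\sin(\omega t)-b_2(z)\cos(\omega t),\qquad z\perp\phi_1,
\]
is the regression operator, and $m\in\cG$ by Leibniz's rule. The target equals
\[
\vartheta\coloneqq\frac{\delta\omega}N\sum_\nu\iota_\nu\lambda_\nu\int\cos\{\omega(t-a_\nu)\}\,p_0(t)\,\mathrm dt .
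\]
The cosine is at least $1/2$. By \eqref{eq:mom}, $\vartheta$ has prior mean $\pm\mu$ with $\mu\geq\delta\omega/(q2^{q+2})$. Its variance is at most $\delta^2\omega^2/N$. By Chebyshev's inequality, $\pm\vartheta\geq\mu/2$ with probability at least $0.99$.

{\em The mixtures}. Reveal the labels, whose law is the same under both priors. Given the labels, the groups of observations with different labels are independent. Consider a group of size $j\leq q$. Decompose its law according to the set of observations generated by the first line above, and let $i$ be the size of that set. Let $Q^{(i)}_\iota$ be the joint law of these $i$ observations given $\iota$, with $a$ integrated out. The corresponding terms of the two mixtures differ by
\[
\E_+\{\iota\lambda^i(1-\lambda)^{j-i}\}\,\big(Q_{1}^{(i)}-Q_{-1}^{(i)}\big),
\]
tensored with a fixed law for the other $j-i$ observations. For $i\geq2$ the coefficient vanishes by \eqref{eq:mom}. For $i=1$ the two laws coincide, because exchanging the iid variables $a$ and $W$ preserves $a+W$ and changes the sign of the sine. For $i=0$ they coincide trivially. So the mixtures agree unless some label occurs more than $q$ times, and their total variation distance is at most $N(n/N)^{q+1}\leq0.01$.

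Given an estimator $\widetilde\theta$, test the priors by its sign. The two error probabilities sum to at least $0.99$. Each is at most $0.03$ plus the supremum of $\Pr(|\widetilde\theta-\theta_{\phi_1}|\geq\mu/2)$ over the model. This supremum therefore exceeds $0.4$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:interp}-$(i)$]
Index the points by $\nu\in B_1\times\cdots\times B_k$ and set
\[
z_\nu\coloneqq\rho\sum_{l=1}^k2^{-ls}\phi_{\nu_l}.
\]
They have a common norm, bounded in $k$, and satisfy the tail condition if $\rho=\rho(s,R)$ is small. Apply {\sc Lemma}~\ref{lem:random} with the blocks $B_1,\ldots,B_k$ and $\kappa=\frac12Lk^{\gamma-1}$. Here $k\leq d_*<2^{k+1}$. Since $k^r\leq r!\,e^k$, we have $(k\kappa)^r\leq e^k(L/2)^r(r!)^\gamma$. Hence, for a small numerical constant $c_1$,
\[
b\coloneqq(c_1L)^kk^{(\gamma-1/2)k}Q\in\cG_0
\]
with probability at least $1-e^{-k}$. Moreover $Q(z_\nu)=\xi_\nu\rho^kN^{-s}\sinc^k(\kappa\|z_\nu\|)$. The last factor does not depend on $\nu$, and it exceeds $2^{-k}$ for large $k$ because $\kappa\to0$. Multiplying $b$ by a factor in $(0,1]$ gives the claim with $c=c_1\rho/2$.
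\end{proof}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:interp}-$(ii)$]
Let $d=2^l$ be the least power of two with $2^{d/8}\geq N$. By the Varshamov--Gilbert bound there are $N$ sign vectors of length $d$ at mutual Hamming distance at least $d/8$. The corresponding points $z_\nu=\rho d^{-s-1/2}\sum_{j\in B_l}\pm\phi_j$ satisfy the tail condition for small $\rho$. The closed balls of radius $h\coloneqq\rho d^{-s}/3$ around them are disjoint and avoid the origin.

Put $p\coloneqq1/(\gamma-1)$ and $y(x)\coloneqq1-\|x^{(l)}\|^2/h^2$. Define the smooth function $F\coloneqq\exp(-\Lambda y^{-p})$ on $\{y>0\}$ and $F\coloneqq0$ elsewhere. Let $y=y(x)>0$ and $\|u\|=1$. For complex $t$ with $|t|\leq chy$ and $c\leq1$, the polynomial $t\mapsto y(x+tu)$ differs from $y$ by at most $3cy$. If $c=c(p)$ is small, the real part of its power $-p$ is at least $y^{-p}/2$. Cauchy's inequality and the bound $e^{-t}\leq\{r!/(pt)^r\}^{1/p}$ for $t>0$ give
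\[
|\partial_u^rF(x)|\leq r!\,(chy)^{-r}e^{-\Lambda y^{-p}/2}\leq(r!)^\gamma\left\{\frac{(2/(p\Lambda))^{1/p}}{ch}\right\}^r .
\]
The expression in braces equals $L/2$ for $\Lambda=C(Lh)^{-p}$. Then $b\coloneqq\frac12\sum_\nu\xi_\nu F(\cdot-z_\nu)$ lies in $\cG_0$, as the supports are disjoint, and $b(z_\nu)=\frac12e^{-\Lambda}\xi_\nu$. Since $h\asymp(\log N)^{-s}$, the claim follows.
\end{proof}

\begin{proof}[Proof of {\sc Theorem}~\ref{thm:gauss}]
Fix $k\geq1$; constants may depend on it. Put $d\coloneqq\lceil n^{2/\{k(2s+1)\}}\rceil$, $N\coloneqq d^k$, $\ell\coloneqq\log n$, $\sigma_j\coloneqq j^{-s-1/2}$, and $I_l\coloneqq\{ld+1,\ldots,(l+1)d\}$ for $1\leq l\leq k$. With iid standard normal $\xi_\nu$ and the notation of {\sc Lemma}~\ref{lem:random}, define the Gaussian random function
\[
F(z)\coloneqq N^{-1/2}\sinc^k(L|z|/k)\sum_{\nu\in I_1\times\cdots\times I_k}\xi_\nu\prod_{l=1}^k\frac{z_{\nu_l}}{\sigma_{\nu_l}} .
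\]
The factors $N^{-1/2}\prod_l\sigma_{\nu_l}^{-1}$ are at most $CN^s$. So for $\delta\coloneqq cN^{-s}d^{-1/2}$ with $c$ small, {\sc Lemma}~\ref{lem:random} gives $\sup_z\|D^r(\delta F)(z)\|\leq L^r/2$ for all $r$, with probability tending to one. On this event, and for large $n$, both operators
\[
m_\pm(t\phi_1+z)\coloneqq\pm\delta\{F(z)-t/\ell\}
\]
belong to $\cG(0,L)\subset\cG$. Their average derivatives in the direction $\phi_1$ are $\mp\delta/\ell$.

The covariance $G(z,z')$ of $F$ equals $\prod_l(d^{-1}\sum_{j\in I_l}z_jz_j'/\sigma_j^2)$ times the two sinc factors. Write $G_{ii'}\coloneqq G(Z_i,Z_{i'})$. Then $\E G_{ii'}^2\leq1/N$ for $i\neq i'$. By chi-square concentration, the event $\Omega$ that $1/2\leq G_{ii}\leq2$ for all $i\leq n$ has probability at least $1-Cne^{-cd}\to1$.

Where $G(z,z)\geq1/2$, let $u(z)\in[0,4/\ell]$ solve $u(1-u/\ell)\,G(z,z)=1/\ell$; for large $n$ there is exactly one solution. Put $u(z)\coloneqq0$ elsewhere. Under both priors let $a$ be $uF$ truncated to $[-1,1]$. Given $Z_1,\ldots,Z_n$ in $\Omega$, the truncation affects the sample with probability at most $2n\exp(-\ell^2/64)\to0$, so we may ignore it when comparing the mixtures. The observations are then
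\[
T_i=u_iF(Z_i)+W^{[i]},\qquad Y_i=\pm\delta\{(1-u_i/\ell)F(Z_i)-W^{[i]}/\ell\}+\varepsilon_i ,
\]
where $u_i\coloneqq u(Z_i)$ and the $W^{[i]}$ are independent copies of $W$. Given the $Z_i$, they form a centered Gaussian vector with covariance $\Sigma_\pm$. The contributions of $W^{[i]}$ and $\varepsilon_i$ bound the eigenvalues of $\Sigma_\pm$ away from zero. Only the entries $\cov(T_i,Y_{i'})$ can depend on the sign. They vanish for $i=i'$ by the choice of $u$, and are at most $\delta|G_{ii'}|$ in absolute value otherwise. The symmetrized Kullback--Leibler divergence is
\[
\tfrac12\operatorname{tr}\{\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\}\leq C\delta^2\sum_{i\neq i'}G_{ii'}^2 .
\]
The right side has expectation at most $Cn^2\delta^2/N\leq C/d\to0$. So the total variation distance of the two mixtures tends to zero. The testing argument of {\sc Lemma}~\ref{lem:cells} bounds the risk from below by $c\delta/\ell\asymp n^{-(2s+1/k)/(2s+1)}/\log n$. As $k$ is arbitrary, the theorem follows.
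\end{proof}

\section{Technical results}\label{app:B}

\begin{lem}\label{lem:approx}
Assume (H2). There are spaces $V_j$ of bounded measurable functions, with $V_0=\{0\}$ and $\dim V_j\leq2^j$, and functions $e_j$ with $\|e_j\|_4\leq Cd_j$, such that each $f\in\cG$ satisfies $|f-f_j|\leq e_j$ on $H$ for some $f_j\in V_j$. One can take
\begin{enumerate}[label=(\roman*)]
\item $d_j=2^{-tj}$ for any fixed $t\in(0,s)$, if $\gamma<s+1$;
\item $d_j=\exp(-cj^{s/(\gamma-1)})$, if $\gamma\geq s+1$.
\end{enumerate}
The constants depend only on $s,\gamma,L,R$ and $t$.
\end{lem}

\begin{proof}
Fix $0<\eta<\min(s,1)$. Let $J=2^q$, $u\geq J$ and an integer $k\geq1$ be given; they are chosen at the end. Define
\[
\cC\coloneqq\{x:\|x^{\geq i}\|^2\leq R^2i^{-2s-1}(2i+u)\mbox{ for all }i\geq1\},\qquad\rho\coloneqq\sqrt{3u}\,RJ^{-s-1/2}.
\]
By (H2) and Markov's inequality, $\Pr(X\notin\cC)\leq\sum_{i\geq1}e^{-i-u}\leq e^{-u}$. For $x\in\cC$,
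\[
\|x^{(l)}\|\leq\rho\,2^{(q-l)(s+1/2)}\quad(l<q),\qquad\|x^{(q+i)}\|\leq\rho\,2^{-is}\quad(i\geq0).
\]

{\em Cells}. For $l<q$, the possible values of $x^{(l)}$ are covered by $(3\cdot2^{(q-l)(s+1)})^{2^l}$ balls of radius $\rho2^{-(q-l)/2}$. The product of these numbers is at most $2^{CJ}$. So $\cC$ splits into at most $2^{CJ}$ Borel cells, each with a center $a$ in the span of $\phi_1,\ldots,\phi_{J-1}$ such that $\|x-x^{\geq J}-a\|\leq\rho$ on the cell. There, write $x-a=\sum_{i\geq0}y_i$, where $y_0$ collects the coordinates below $2J$ and $y_i\coloneqq x^{(q+i)}$ for $i\geq1$. Then $y_i$ has at most $2^{i+1}J$ coordinates, and $\|y_i\|\leq2\rho2^{-is}$.

{\em Taylor expansion}. Put $\beta\coloneqq2L\rho\,k^{(\gamma-1)_+}$ and suppose that
\begin{equation}\label{eq:small}
\beta\leq\tfrac12(1-2^{-\eta}),\qquad\beta\leq2^{-s}(1-2^{-s}).
\end{equation}
For $1\leq r\leq k$ we have $\|D^rf\|/r!\leq(Lk^{(\gamma-1)_+})^r$. So the Taylor polynomial of degree $k-1$ at $a$ has error at most $\{\beta/(1-2^{-s})\}^k\leq2^{-sk}$ on the cell. Its non-constant part is a sum of terms
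\[
D^rf(a)[y_{i_1},\ldots,y_{i_r}]/r!,\qquad\mbox{each bounded by }\beta^r2^{-s(i_1+\cdots+i_r)} .
\]
Discard those with $i_1+\cdots+i_r>k$. Their total is at most
\[
2^{-(s-\eta)k}\sum_{r\geq1}\{\beta/(1-2^{-\eta})\}^r\leq2^{-(s-\eta)k}.
\]

{\em Dimension}. Give weight $i$ to each coordinate of $y_i$. The retained polynomial uses monomials of degree less than $k$ and total weight at most $k$. Summing $2^{\eta(k-\mathrm{degree})+(1+\eta)(k-\mathrm{weight})}$ over all monomials bounds their number by
\[
2^{(1+2\eta)k}\prod_{i\geq0}\left(1-2^{-\eta-(1+\eta)i}\right)^{-2^{i+1}J}\leq2^{(1+2\eta)k+CJ}.
\]
Use these polynomials on the cells, and zero outside $\cC$. This gives a space of dimension at most $2^{(1+2\eta)k+C_1J}$, where $C_1=C_1(s,\eta)\geq1$. The error is at most $2^{1-(s-\eta)k}+(1+L\|x\|)1_{\{x\notin\cC\}}$, which has $L^4$ norm at most $C(2^{-(s-\eta)k}+e^{-u/8})$.

{\em Choice of parameters}. For large $j$, take $u\coloneqq8(s+1)j$ and let $J$ be the largest power of two with $C_1J\leq\eta j$. Then $\rho\asymp j^{-s}$. In case $(i)$ take $k\coloneqq\lfloor(1-\eta)j/(1+2\eta)\rfloor$. Then $\beta\to0$, so \eqref{eq:small} holds for large $j$, and a small $\eta$ gives the claim. In case $(ii)$ take $k\coloneqq\lfloor cj^{s/(\gamma-1)}\rfloor$, with $c$ so small that \eqref{eq:small} holds and $(1+2\eta)k\leq(1-\eta)j$. For the finitely many remaining $j$, take $V_j\coloneqq\{0\}$.
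\end{proof}

The next lemma handles the Brownian boundary, where the loss from $s$ to $t$ in {\sc Lemma}~\ref{lem:approx} cannot be afforded.

\begin{lem}\label{lem:kernel}
Assume (H2) with $s\geq1/2$. There is a measurable map $\Phi$ into a separable Hilbert space, equal to zero outside $\cD$, with $\langle\Phi(x),\Phi(y)\rangle=K(x,y)$ on $\cD$ and the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Pr(X\in\cD)=1$ and $\E\|\Phi(X)\|^4\leq C$.
\item $\cD$ is invariant under translations along $\phi_j$, the map $\Phi$ is continuously differentiable along the lines parallel to $\phi_j$, and $\E\|\partial_{\phi_j}\Phi(X)\|^2\leq Cj$.
\item If $\gamma<1/2$, there is $M=M(\gamma,L,\tau)$ such that each $f\in\cG$ equals $\langle c,\Phi\rangle$ on $\cD$ for some $c$ with $\|c\|\leq M$.
\end{enumerate}
\end{lem}

\begin{proof}
For multi-indices $\nu=(\nu_j)_{j<2^{l+1}}$, let $e_l(x)$ be the vector with entries $\prod_j(\sqrt{\tau j}\,x_j)^{\nu_j}/\sqrt{\nu_j!}$. Then $\langle e_l(x),e_l(y)\rangle=\exp\{\tau S_l(x,y)\}$. On $\cD$ set
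\[
\Phi(x)\coloneqq\Big(1,\ \big(2^{l/4}\,x^{(l)}\otimes e_l(x)\big)_{l\geq0}\Big).
\]

{\em About $(i)$}. Put $\zeta_i\coloneqq2^i\|X^{(i)}\|^2/R^2$. By (H2) with $J=2^i$, $\|e^{\zeta_i/2}\|_{2^{i+1}}\leq e^{1/2}$. In particular each moment of $\zeta_i$ is bounded uniformly in $i$. Since $\sum_i2^{-i-1}\leq1$, H\"older's inequality gives $\E\exp(\frac12\sum_{i\leq l}\zeta_i)\leq e^{(l+1)/2}$. Also $S_l(X,X)\leq2R^2\sum_{i\leq l}\zeta_i$ and $\tau\leq1/(16R^2)$, so
\begin{equation}\label{eq:S}
\|\exp\{\tau S_l(X,X)\}\|_4\leq e^{(l+1)/8}.
\end{equation}
Therefore $\|K(X,X)\|_2\leq1+C\sum_l2^{-l/2}e^{l/8}<\infty$.

{\em About $(ii)$}. Let $j\in B_i$. Replacing $x$ by $x+t\phi_j$ multiplies all the terms of $K(x,x)$ with $l>i$ by the same factor $\exp\{\tau j(2tx_j+t^2)\}$. This gives the invariance of $\cD$. For $l\geq i$ we have $\|\partial_{\phi_j}e_l(x)\|^2=(\tau j+\tau^2j^2x_j^2)\|e_l(x)\|^2$, and for $l<i$ the derivative is zero. So the series for $\Phi$ and for its derivative converge locally uniformly along each line, and
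\[
\|\partial_{\phi_j}\Phi(x)\|^2\leq2^{1+i/2}\exp\{\tau S_i(x,x)\}+2(\tau j+\tau^2j^2x_j^2)K(x,x).
\]
At $x=X$ we have $j^2x_j^2\leq2jR^2\zeta_i$. The bound now follows from $(i)$ and \eqref{eq:S}.

{\em About $(iii)$}. Adding the blocks of $x$ one at a time gives
\[
f(x)=f(0)+\sum_{l\geq0}\langle F_l(x),x^{(l)}\rangle,\qquad F_l(x)\coloneqq\int_0^1\big(f'_{x^{(0)}+\cdots+x^{(l-1)}+tx^{(l)}}\big)^{(l)}\,\mathrm dt .
\]
As $\gamma<1$, the Taylor series of $x\mapsto f'_x$ at zero converges to it uniformly on bounded sets. So $F_l=\sum_{k\geq0}F_{l,k}$, where $F_{l,k}(x)=\sum_{|\nu|=k}c_{l,\nu}\prod_jx_j^{\nu_j}$ is a vector-valued homogeneous polynomial in $(x_j)_{j<2^{l+1}}$ with
\[
\|F_{l,k}(x)\|\leq a_k\|x\|^k,\qquad a_k\coloneqq L^{k+1}\{(k+1)!\}^\gamma/k! .
\]
Thus $f=\langle c,\Phi\rangle$ on $\cD$, provided that the following quantity is finite:
\[
\|c\|^2=f(0)^2+\sum_{l\geq0}2^{-l/2}\sum_{k\geq0}N_{l,k},\qquad N_{l,k}\coloneqq\sum_{|\nu|=k}\|c_{l,\nu}\|^2\prod_j\frac{\nu_j!}{(\tau j)^{\nu_j}} .
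\]
Let $\xi\coloneqq\sum_{j<2^{l+1}}(\tau j)^{-1/2}W_j\phi_j$ with iid standard normal $W_j$. A monomial in the $W_j$ equals the corresponding product of Hermite polynomials plus terms of lower degree. Hence $N_{l,k}$ is the squared $L^2$ norm of the degree $k$ Hermite component of $F_{l,k}(\xi)$, and $N_{l,k}\leq a_k^2\E\|\xi\|^{2k}$. Further,
\[
\E\exp(\tau\|\xi\|^2/16)=\prod_{j<2^{l+1}}\Big(1-\frac1{8j}\Big)^{-1/2}\leq e^{(l+1)/8},
\]
so $\E\|\xi\|^{2k}\leq k!\,(16/\tau)^ke^{(l+1)/8}$. Altogether,
\[
\|c\|^2\leq1+L^2\sum_{l\geq0}2^{-l/2}e^{(l+1)/8}\,\sum_{k\geq0}\left(4^{\gamma+2}L^2/\tau\right)^k(k!)^{2\gamma-1},
\]
which is finite because $\gamma<1/2$.
\end{proof}

The last lemma combines a bound of Kahane--Salem--Zygmund type \cite{Kaha85} with Bernstein's inequality \cite{Boas54}. The latter states that an entire function of exponential type at most $\omega$, bounded by $M$ on $\R$, has its $r$th derivative bounded by $\omega^rM$ on $\R$. We write $\sinc t\coloneqq\sin(t)/t$.

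\begin{lem}\label{lem:random}
Let $I_1,\ldots,I_k$ be disjoint non-empty sets of indices of total size $d_*<\infty$, and let $|x|$ be the norm of the projection of $x$ onto these coordinates. Let $\xi_\nu$, $\nu\in I_1\times\cdots\times I_k$, be independent with $\E e^{t\xi_\nu}\leq e^{t^2/2}$ for all real $t$. For $\kappa>0$ put
\[
Q(x)\coloneqq\sinc^k(\kappa|x|)\sum_\nu\xi_\nu\,x_{\nu_1}\cdots x_{\nu_k}.
\]
There is a numerical constant $C$ such that, with probability at least $1-e^{-d_*}$,
\[
\sup_x\|D^rQ(x)\|\leq C\sqrt{d_*\log(2k)}\;k^{-k/2}\kappa^{-k}\,(k\kappa)^r\qquad\mbox{for all }r\geq0 .
\]
\end{lem}

\begin{proof}
Let $\Xi$ be the $k$-linear form on $\R^{I_1}\times\cdots\times\R^{I_k}$ with coefficients $\xi_\nu$. At fixed unit vectors, its absolute value exceeds $t$ with probability at most $2e^{-t^2/2}$. Take a net of mesh $1/(2k)$ in each unit sphere. The product of the nets has at most $(1+4k)^{d_*}$ points, and $\|\Xi\|$ is at most twice the maximum over it. So $\|\Xi\|\leq C\sqrt{d_*\log(2k)}$ with the stated probability.

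By the inequality of arithmetic and geometric means, the sum in $Q$ is at most $\|\Xi\|k^{-k/2}|x|^k$ in absolute value. Hence $|Q|\leq\|\Xi\|k^{-k/2}\kappa^{-k}$. The function $w\mapsto\sinc(\kappa\sqrt w)$ is entire, and for $\|u\|=1$ the map $t\mapsto|x+tu|^2$ is a polynomial of degree at most two whose coefficient of $t^2$ is at most one. So $Q$ is smooth, and $t\mapsto Q(x+tu)$ is entire of exponential type at most $k\kappa$. Bernstein's inequality and Banach's theorem complete the proof.
\end{proof}

\end{document}
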